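# Strong Bounds on Curvature Integrals in SDP: A Classification and the Universality of Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming (LP), Monteiro and Tsuchiya bounded the curvature integral over the whole central path in terms of the constraint matrix alone. We determine all constraint maps on the real symmetric $n\times n$ matrices for which semidefinite programming (SDP) has such a bound, when the right-hand side and the cost range over all strictly feasible data. A bound exists if and only if every central path is congruent to that of an LP, and we give a normal form for these maps. For every other map, the worst-case curvature integral and the worst-case number of straight steps in a wide neighborhood grow linearly with the logarithm of the gap reduction. We also prove a universality theorem. By varying only the real edge weights, the max-cut relaxation approximates any compact piece of the central path of any polynomially smaller SDP. By varying the right-hand side and the cost, so does almost every constraint map whose kernel has large dimension and codimension.

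**Keywords:** interior-point methods, central path, curvature integrals, iteration complexities, strict complementarity, semidefinite programming, max-cut

## 1 Introduction

The problems studied in this paper are

$$
(P)\quad \min\{C\bullet X : \mathcal AX=b,\ X\succeq0\},\qquad
(D)\quad \max\{b^Ty : \mathcal A^*y+S=C,\ S\succeq0\},
$$

where $(\mathcal AX)_i=A_i\bullet X$ for linearly independent $A_1,\dots,A_m\in\mathbb S^n$. We always assume that the data $(b,C)$ make both problems strictly feasible. The central path consists of the feasible pairs with $XS=\nu I$, $\nu>0$. Its curvature and its curvature integral are

$$
\kappa(\nu)=\nu\left\|(X^{-1/2}\dot XX^{-1/2})\circ(S^{-1/2}\dot SS^{-1/2})\right\|_F^{1/2},\qquad
I_{PD}(\nu_f,\nu_i)=\int_{\nu_f}^{\nu_i}\kappa(\nu)\frac{d\nu}{\nu},
$$

where $\circ$ is the Jordan product.

For LP, this integral is due to Sonnevend, Stoer and Zhao [15]. Monteiro and Tsuchiya [12] proved two results about it. First, the Mizuno-Todd-Ye predictor-corrector (MTY-PC) algorithm [11] takes asymptotically $I_{PD}/\sqrt\beta$ iterations as the opening $\beta$ of its neighborhood tends to zero. Second, every strictly feasible primal-dual LP pair with $n$ variables and constraint matrix $A$ satisfies the *strong bound*

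$$
I_{PD}(0,\infty)=\mathcal O\left(n^{3.5}\log(\bar\chi^*_A+n)\right). \tag{1}
$$

Here $\bar\chi_A$ is the maximum of $\|A_B^{-1}A\|$ over the bases $B$, and $\bar\chi_A^*$ is its infimum over positive column scalings. The bound (1) is the geometric counterpart of the algorithm of Vavasis and Ye [16], whose running time depends only on $A$.

Kakihara, Ohara and Tsuchiya [8] extended the first result to SDP. Our objective is to settle the second, that is, to find all $\mathcal A$ for which $I_{PD}(0,\infty)$ is bounded independently of $b$ and $C$.

We prove that these are exactly the maps whose kernel is congruent to a subspace of the form

$$
\left\{\begin{pmatrix}0&0&Z\\0&Y&*\\Z^T&*&*\end{pmatrix}: Y\in L_0,\ Z\in\Lambda\right\}. \tag{2}
$$

The starred blocks are free, $\Lambda$ is any linear space of matrices, and blocks may be empty. The core $L_0$, or its orthogonal complement, is one of the following:

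1. the multiples of one symmetric matrix;
2. the block-diagonal matrices $\mathbb S^p\oplus\mathbb S^q$;
3. the symmetric matrices commuting with an orthogonal complex structure $J$, that is, the complex Hermitian matrices in real form.

In these cases an eigenvalue, singular value or Takagi decomposition turns every instance into an LP. In all other cases, no method taking straight steps in a wide neighborhood has an iteration bound depending on $\mathcal A$ alone (Theorem 3.7). We then show that for the max-cut constraints, and for almost all constraints of large dimension and codimension, varying $(b,C)$ approximates the central paths of all smaller SDPs (Theorems 4.1 and 4.2).

It is known that single instances can behave badly. Strict complementarity can fail in SDP [1], also for max-cut [5], and Pataki [14] describes all instances in which it fails. The path then has unbounded derivatives [6] and involves fractional powers of $\nu$ [3]. In complementarity problems, the same phenomenon rules out superlinear convergence of Newton-based methods [13]. Our classification concerns all instances with a given constraint map at once. It is for one matrix block with an unrestricted symmetric cost, and does not cover products of cones.

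The rest of the paper is arranged as follows. Section 2 introduces minors of a constraint space. Section 3 proves the classification. Section 4 treats max-cut and generic constraints, and section 5 concludes.

## 2 Central Paths and Minors in SDP

Put $L=\ker\mathcal A$. A curve $X(\nu)\succ0$, with $S(\nu)=\nu X(\nu)^{-1}$, is a central path for some data exactly when

$$
X(\nu)-X(1)\in L,\qquad S(\nu)-S(1)\in L^\perp\qquad(\nu>0).
$$

We call it a *central path of $L$*. Each $X(1)\succ0$ determines exactly one such path. By the implicit function theorem, it depends smoothly on $(L,X(1),\nu)$.

With $P=\nu X^{-1/2}\dot XX^{-1/2}$, differentiating $XS=\nu I$ gives $\nu S^{-1/2}\dot SS^{-1/2}=I-P$. Since $\dot X\bullet\dot S=0$, we have

$$
\operatorname{Tr}P(I-P)=0,\qquad \kappa^2=\|P(I-P)\|_F\le n/2. \tag{3}
$$

A second differentiation shows that $\nu^2X^{-1/2}\ddot XX^{-1/2}$ and $\nu^2S^{-1/2}\ddot SS^{-1/2}$ add up to $-2P(I-P)$. These two matrices are orthogonal. Hence, for every vector $u$,

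$$
\nu^2|u^T\ddot Xu|\le2\kappa^2\,u^TXu. \tag{4}
$$

If $X$ is a central path of $L$, then so is $X(t\nu)$ for $t>0$. Also, $S$ is a central path of $L^\perp$, and $gXg^T$ is one of the congruent subspace $gLg^T$ for invertible $g$. The last two operations preserve $\kappa$.

We write $a\cdot b=ab^T+ba^T$. For subspaces $U,W\subset\mathbb R^n$, let $U\cdot W$ be the span of these products, and let $\mathbb S(U)=U\cdot U$. The orthogonal projection of a matrix $x$ onto $\mathbb S(W)$ is denoted by $x|_W$. We call $L\cap\mathbb S(U)$ a *section* of $L$, and $L|_W$ a *compression*. Within $\mathbb S(U)$, the orthogonal complement of $L\cap\mathbb S(U)$ is $L^\perp|_U$. We abbreviate

$$
L_N=\{x\in L:xN=0\},\qquad L_w=\{x\in L:xw=0\}.
$$

A *zero* of a set of matrices is a vector $u$ with $u^Txu=0$ for all its members $x$.

**Definition 2.1.** A *minor* of $L$ is a subspace obtained by repeatedly taking congruent images, limits of congruent images in the Grassmannian, sections and compressions. A central path $X'$ of some SDP *occurs in* $L$ if a curve $\operatorname{diag}(I,X'(\nu),\nu I)$ is a limit of congruent images of central paths of $L$. The identity blocks may be empty, and convergence is in $C^1$ on compact subintervals of $(0,\infty)$.

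The identity blocks do not change $\kappa$. One limit will be used repeatedly. Scale $U^\perp$ by $t$ and let $t\to\infty$. Then $L$ tends to

$$
(L\cap\mathbb S(U))\ \oplus\ \Lambda\ \oplus\ L|_{U^\perp}, \tag{5}
$$

where $\Lambda\subset U\cdot U^\perp$ consists of the off-diagonal parts of those $x\in L$ with $x|_{U^\perp}=0$.

**Lemma 2.1.** *A central path that occurs in a minor of $L$ occurs in $L$.*

*Proof.* A diagonal argument reduces the claim to a single operation and a central path of the resulting subspace. Limits are handled by continuous dependence on the subspace.

Let $U$ be a hyperplane and let $X'$ be a central path of $L\cap\mathbb S(U)$. Then $\operatorname{diag}(X',1)$ is a central path of (5) if $L|_{U^\perp}=0$, and $\operatorname{diag}(X',\nu)$ is one otherwise. Repeating this gives all sections. Compressions follow by passing to $L^\perp$. □

The identity $X(\nu)\bullet S(1)+X(1)\bullet S(\nu)=n(1+\nu)$ shows that $(X,S)/(1+\nu)$ is bounded. This curve is semialgebraic, so it has a limit $(\bar X,\bar S)$ at each of the ends $\nu\to0$ and $\nu\to\infty$, and $\bar X\bar S=0$. At $0$ the limit is an optimal pair. At $\infty$ it lies in $L\times L^\perp$.

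**Definition 2.2.** A central path is *regular* if $\bar X+\bar S\succ0$ at both ends. The subspace $L$ is *tame* if every central path occurring in it is regular.

If $L$ is tame, then so are $L^\perp$ and all minors of $L$.

**Lemma 2.2.** *If a central path is not regular, there are a vector $u$ and constants $c>0$, $0<\gamma<1$ such that, at one of its ends,*

$$
u^TXu\sim c\nu^\gamma,\qquad \liminf\kappa^2\ge\gamma(1-\gamma)/2 .
$$

*Proof.* Take a unit vector $u$ with $\bar Xu=\bar Su=0$, and put $f=u^TXu$. Then $f=o(1+\nu)$. Since $f\ge\nu/(u^TSu)$, we also have $f(1+\nu)/\nu\to\infty$. The leading exponent $\gamma$ of the Puiseux expansion of $f$ [4] therefore lies in $(0,1)$. Differentiating the expansion gives $\nu^2\ddot f/f\to\gamma(\gamma-1)$, and (4) completes the proof. □

## 3 Curvature Integrals and Strong Bounds in SDP

The main result of this section is Theorem 3.7, and its proof has three stages. Theorem 3.1 lists the tame subspaces with bounded primal feasible regions. Theorem 3.5 derives the form (2) for all tame subspaces. Lemma 3.6 shows that the central paths of (2) are those of LPs. An elementary lemma on ranks is placed at the end of the section.

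A subspace is *indefinite* if it contains no nonzero semidefinite matrix. Equivalently, its orthogonal complement contains a positive definite matrix. For $L=\ker\mathcal A$, this means that the primal feasible regions are bounded.

**Theorem 3.1** (Bounded feasible regions). *A tame indefinite subspace is congruent to one of the following:*

(a) *a subspace of dimension at most one;*

(b) *$U_1\cdot U_2$, with $U_1,U_2$ nonzero and orthogonal;*

(c) *$\{x\in\mathbb S(U):\operatorname{Tr}x=0\}$, with $\dim U\ge2$;*

(d) *$\{x\in\mathbb S(U):xJ=-Jx\}$, with $J$ an orthogonal complex structure on $U$ and $\dim U\ge4$.*

We prepare the proof with three lemmas, none of which assumes that $L$ is indefinite. The first plays the role of Minty's painting lemma [10].

**Lemma 3.2.** *Let $L$ be tame. Suppose that $L|_N$ contains a positive definite matrix and that $L_N$ is indefinite. Let $u$ be a zero of $L_N$. Then every $x\in L$ with $x|_N=0$ and $xu\perp N$ satisfies $u^Txu=0$.*

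*Proof.* Suppose instead that $u^Txu>0$. Subtracting a vector of $N$ from $u$, we may assume $u\perp N$. Let $X^*$ and $S^*$ be the orthogonal projectors onto $B=(N+\mathbb Ru)^\perp$ and onto $N$. Consider the instance with affine spaces $X^*+L$ and $S^*+L^\perp$.

Take $y\in L$ positive definite on $N$. For large $t$, the matrix $y+tx$ is positive definite on $N+\mathbb Ru$, so $X^*+\epsilon(y+tx)\succ0$ for small $\epsilon>0$. Since $L_N$ is indefinite, some $s\in L^\perp$ is positive definite on $N^\perp$, so $S^*+\epsilon s\succ0$ for small $\epsilon>0$. The instance is thus strictly feasible, and $(X^*,S^*)$ is optimal.

Every optimal $X$ has $XN=0$. Hence $X-X^*\in L_N$ and $u^TXu=0$. Every optimal $S$ has $SB=0$. Hence $0=x\bullet(S-S^*)$ is a positive multiple of $u^TSu$. The central path is therefore not regular, a contradiction. □

**Lemma 3.3.** *Let $L$ be tame.*

i) *Let $\dim N=r$ and $L_N=0$, and let $L|_N$ contain a positive definite matrix. If some $x_0\in L$ has $x_0|_N=0$ and $\dim x_0N=r$, then all members of $L$ have rank at most $2r$.*

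ii) *If $\dim L\ge2$ and $L_w=0$ for some $w$, then all members of $L$ have rank at most two. This applies whenever $\dim L=2$.*

*Proof.* i) Let $V_0$ be a basis matrix of $N$. The map $V\mapsto V^Tx_0V$ is a submersion at $V_0$. Thus every $x\in L$ near $x_0$ vanishes on an $r$-dimensional subspace $N'$ near $N$. We still have $L_{N'}=0$, and $L|_{N'}$ still contains a positive definite matrix. By Lemma 3.2, $x$ vanishes on $(xN')^\perp$, which has codimension at most $r$. So $\operatorname{rank}x\le2r$ on an open subset of $L$, and hence on all of $L$.

ii) A generic $w$ has $L_w=0$ and $L|_w\ne0$. Apply i) with $N=\mathbb Rw$ and any nonzero $x_0\in L$ with $w^Tx_0w=0$. For the last claim, if $xw$ and $yw$ are dependent for all $w$, then the symmetric matrices $x$ and $y$ are dependent. □

**Lemma 3.4.** *Let $L$ be tame. Suppose that, for all $w$ in a nonempty open set $O$, the space $L_w$ is spanned by an indefinite matrix $x_w$ of rank at least three. Then $L$ contains a matrix of rank one.*

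*Proof.* Choose $x_w$ locally smooth in $w$. Fix $w\in O$ with $L|_w\ne0$, and put $x=x_w$ and $H=\{y\in L:w^Tyw=0\}$. Differentiating $x_ww=0$ gives $\dot x\in H$ and $\dot xw=-x\dot w$. Hence $Hw$ contains the range of $x$.

Let $z$ be a zero of $x$. By Lemma 3.2 with $N=\mathbb Rw$, the functional $y\mapsto z^Tyz$ on $H$ vanishes on the kernel of $y\mapsto z^Tyw$. Regard matrices as quadratic polynomials in $z$, and vectors as linear ones. The polynomial $x$ is irreducible, and its real zeros are Zariski dense in its complex zero set. Therefore

$$
y\,a'\equiv y'a\pmod x\qquad\text{for } y,y'\in H,\ a=yw,\ a'=y'w. \tag{6}
$$

Choose $y,y'$ so that $a,a'$ are orthogonal eigenvectors of $x$ with nonzero eigenvalues, and write $ya'-y'a=x\ell$. Since $x$ does not vanish on $\{a,a'\}^\perp$, we have $\ell=\alpha a+\alpha'a'$. So $a$ divides $y-\alpha'x$. As matrices, $y=a\cdot e+\alpha'x$ for some vector $e$, and $yw=a$ gives $e^Tw=1$. Now (6) and the irreducibility of $x$ give

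$$
y'-(y'w)\cdot e\in\mathbb Rx\qquad\text{for every } y'\in H .
$$

It follows that $L|_{e^\perp}$ has dimension at most two. It contains $x|_{e^\perp}$, which has the same rank as $x$ because $e^\perp$ is a complement of $w$. By Lemma 3.3 ii), it has dimension one. Thus $L=\mathbb Rx+e\cdot W$, where $W=\{b:e\cdot b\in L\}$ contains the range of $x$.

Take $v\in O$ with $e^Tv\ne0$ and $v^Txv\ne0$. After scaling, $x_v=x+e\cdot b$ with $b\in W$, so that

$$
xv+(e^Tv)\,b+(b^Tv)\,e=0 .
$$

Multiplying by $v^T$ shows that $b^Tv\ne0$. Hence $e\in W$ and $ee^T\in L$. □

We can now prove Theorem 3.1.

*Proof.* We use induction on $n$, and may assume $\dim L\ge2$. For $w\ne0$, the section $L_w$ is on the list. By semialgebraicity, its type and dimensions are constant on some nonempty open set $O$. We may also assume that $L|_w\ne0$ on $O$. Lemma 3.2 then gives, for $w\in O$ and $x\in L$,

$$
u\text{ is a zero of }L_w,\quad w^Txw=w^Txu=0\quad\Longrightarrow\quad u^Txu=0. \tag{7}
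$$

By Lemma 3.4, $L_w$ is not spanned by a matrix of rank at least three. A line spanned by an indefinite matrix of rank two is of type (b). Three cases remain.

**i) $L_w=0$.** By Lemmas 3.3 and 3.8, either $L=v\cdot W$, or $L\subset\mathbb S(U)$ with $\dim U=2$. In the first case $v\notin W$, which is type (b). The second case is type (c).

**ii) $L_w=U_1(w)\cdot U_2(w)$, with $U_1\cap U_2=0$.** Let $p=\dim U_1$ and $q=\dim U_2$. After shrinking $O$, the two subspaces depend smoothly on $w$. Consider the manifold of triples $(w,v,v')$ with $w\in O$, $0\ne v\in U_1(w)$ and $0\ne v'\in U_2(w)$. A tangent vector satisfies

$$
\dot x:=\dot v\cdot v'+v\cdot\dot v'\in L,\qquad w^T\dot v=-\dot w^Tv,\qquad w^T\dot v'=-\dot w^Tv'.
$$

Suppose that $\dot w^Tv=0$. Then $\dot xw$ is a multiple of $v$. By (7), $(u^T\dot v)(u^Tv')=0$ for all $u\in U_1^\perp$. As $v'\notin U_1$, this means $\dot v\in U_1$.

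Consequently, the projection to $v$ has constant rank $p+1$, and its local image is a manifold $M_1$. Likewise, $v'$ sweeps out a manifold $M_2$ of dimension $q+1$. The vectors $v,v'$ are independent, so the two numbers $w^T\dot v$ and $w^T\dot v'$ can be prescribed freely. The projection to $(v,v')$ thus has rank $p+q+2$, and it covers an open subset of $M_1\times M_2$.

Let $\hat U_i$ be the span of a small piece of $M_i$. We have shown that $\hat U_1\cdot\hat U_2\subset L$. Moreover, $\hat U_i\supset U_i(w)$ and $\hat U_i\not\subset w^\perp$, so $\dim\hat U_i\ge2$. Since $L$ is indefinite, $\hat U_1\cap\hat U_2=0$, and we may take these subspaces orthogonal.

For generic $u\in\hat U_1^\perp$, the functionals $u$ and $w$ are independent on $\hat U_2$. Then $x\mapsto(w^Txw,w^Txu)$ maps $\hat U_1\cdot\hat U_2$ onto $\mathbb R^2$. Any $x\in L$ can therefore be made to satisfy the hypothesis of (7) by adding a member of $\hat U_1\cdot\hat U_2$, and this does not change $u^Txu$. Hence $L$ vanishes on $\hat U_1^\perp$, and by symmetry on $\hat U_2^\perp$. It follows that $L=\hat U_1\cdot\hat U_2$.

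**iii) $L_w$ is of type (c) or (d).** Consider the complex projective variety

$$
\mathcal Y=\{[v]:vv^T\in L\otimes\mathbb C\}.
$$

It is invariant under conjugation and has no real point. Its section by the hyperplane $w^Tv=0$ is the corresponding variety of $L_w$. This is a quadric in a linear subspace for type (c), and the union of the two eigenspaces of $J$ for type (d). In both cases it is equidimensional of degree two, and its matrices $vv^T$ span $L_w\otimes\mathbb C$.

Let $\mathcal Y_0$ be the union of the components of $\mathcal Y$ of positive dimension. The set $O$ is Zariski dense, and a general hyperplane section preserves degree. So $\mathcal Y_0$ is equidimensional of degree two. Such a variety is an irreducible quadric in a linear subspace or a union of two linear spaces [7, Lecture 18].

As there is no real point, the quadric must be definite, and the two linear spaces must be conjugate and disjoint. Hence the matrices $vv^T$, $[v]\in\mathcal Y_0$, span the complexification of a subspace $L'\subset L$ of type (c) or (d), supported on some $U$. Moreover, $L_w=L'_w$ for generic $w\in O$. We normalize $L'$ by a congruence, write blocks with respect to $U\oplus U^\perp$, and show that $L=L'$.

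*Type (c).* For linear maps $\Gamma:U\to U^\perp$ in some open set, the graph $W$ of $\Gamma$ contains a nonzero $w$ with $L_w=L'_w$. Let $N$ be a hyperplane of $W$ containing $w$. Then $L'|_N=\mathbb S(N)$. Also $L_N=L'_N=0$, because $U\cap N^\perp$ is a line. By Lemma 3.2, $L|_W\ne\mathbb S(W)$. So $L|_W$ equals the hyperplane $L'|_W$, that is,

$$
\operatorname{Tr}(x_{11}+x_{12}\Gamma+\Gamma^Tx_{21}+\Gamma^Tx_{22}\Gamma)=0\qquad(x\in L).
$$

As $\Gamma$ ranges over an open set, we get $\operatorname{Tr}x_{11}=0$, $x_{12}=0$ and $x_{22}=0$.

*Type (d).* Identify $U$ with $\mathbb C^r$. Then $L'$ consists of the real parts of the complex quadratic forms. Take a generic $w\in O$ and an $r$-dimensional $N\ni w$ whose projection to $U$ is the real span of a complex basis. Then $L_N=L'_N=0$ and $L'|_N=\mathbb S(N)$. In the coordinates $\xi_j$ of that basis, $x_0=\operatorname{Im}\sum\xi_j^2$ satisfies the hypothesis of Lemma 3.3 i). All ranks in $L$ are therefore at most $2r=\dim U$.

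By Lemma 3.8, every $x\in L$ has $x_{22}=0$ and $x_{21}y^{-1}x_{12}=0$ for all $y\in L'$ invertible on $U$. These inverses span $L'$, which has no nonzero zero in $U$. Hence $x_{12}=0$ and $L\subset\mathbb S(U)$. Finally, $L'w=U$ gives $L=L'+L_w=L'$. □

Next we remove the boundedness assumption.

**Theorem 3.5** (General constraint maps). *Every tame subspace is congruent to one of the form (2).*

*Proof.* Regularity at $\nu=\infty$ gives an orthogonal decomposition $\mathbb R^n=G\oplus F$ such that $L$ contains a positive semidefinite matrix with range $F$, and $L^\perp$ contains one with range $G$. Put $L_1=L|_G$ and $L_2=L\cap\mathbb S(F)$. By (5), $L$ has the minor

$$
M=L_1\oplus\Lambda\oplus L_2,\qquad\Lambda\subset G\cdot F. \tag{8}
$$

Both $L_1$ and the complement $L_2^\perp\subset\mathbb S(F)$ are indefinite. Call any tame subspace of the form (8) with this property *split*. The complement of a split subspace is split, with $G$ and $F$ interchanged.

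A *cell* of $L_1$ is a nonzero section $L_1\cap\mathbb S(R)$ that is a line spanned by a matrix with range $R$, or is two-dimensional with $\dim R=2$. All nonzero members of a cell are invertible on $R$. A two-dimensional cell has no nonzero zero in $R$. The subspaces (b)–(d) are spanned by matrices of rank two, so Theorem 3.1 shows that $L_1$ is spanned by its cells. Let $T\subset G$ be the sum of the ranges of the members of $L_1$.

**i) If $M$ is split and $F=\mathbb Rf$, then $T\cdot f\subset\Lambda$.**

Write $\Lambda=W\cdot f$ with $W\subset G$, and note that $ff^T\in M$. If the claim fails, some cell has $R\not\subset W$. Passing to a section, we may assume that $G=R$, that $L_1$ is this cell, and that $W\ne R$.

Suppose that $\dim L_1=1$ or $W=0$. For generic $z\in R$, no nonzero $Y\in L_1$ has $Yz\in W$. Hence $M_{z+f}=0$. But $Y+ff^T\in M$ has rank at least three, contrary to Lemma 3.3 ii).

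Otherwise $\dim L_1=\dim R=2$ and $\dim W=1$. Then $M^\perp$ is spanned by a definite $Q\in\mathbb S(R)$ and a matrix $a\cdot f$ with $0\ne a\in R$. Their sum has rank three, again contrary to Lemma 3.3 ii).

**ii) If $M$ is split, then $L_1=0$ or $L_2=\mathbb S(F)$.**

Suppose that $L_1$ and $L_2^\perp$ are both nonzero. Take the section on $R+F$ for a cell of $L_1$. If $\dim R\ge3$, compress $R$ to a plane on which the cell is still nonzero and indefinite. Do the same on the side of $F$ in $M^\perp$. We may thus assume that $\dim G=\dim F=2$, and that $L_1$ and $L_2^\perp$ are cells. View $\Lambda$ as a space of maps $Z:F\to G$.

Applying i) to the compression on $G+\mathbb Rf$ gives $\Lambda f=G$ for every $0\ne f\in F$. So $\dim\Lambda\ge2$, and by duality $\dim\Lambda^\perp\ge2$. Hence $\dim\Lambda=2$, and every nonzero member of $\Lambda$ is invertible.

If $\dim L_2^\perp=1$, then $L_2$ contains some $ff^T\neq0$. The section on $G+\mathbb Rf$ has no off-diagonal part, which contradicts i). Thus $L_2=\mathbb RQ$ with $Q\succ0$, and by duality $\dim L_1=2$.

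Let $w=z+f$, with $z\in G$ and $f\in F$ both nonzero. A member of $M$ with blocks $(Y,Z,tQ)$ annihilates $w$ if and only if

$$
Z^Tz+tQf=0,\qquad Yz+Zf=0 .
$$

For $t=1$, these equations determine $Z\ne0$ and then $Y\ne0$ uniquely. So $M_w$ is a line. Its generator is indefinite, because $Y$ is. The generator has rank three, because the Schur complement $Y-ZQ^{-1}Z^T$ is nonzero. By Lemma 3.4, $M$ contains a matrix of rank one. This is impossible, since every nonzero block of a member of $M$ has rank two.

**iii) The normal form.**

The class of subspaces (2) is closed under orthogonal complements, after the order of the blocks is reversed. By ii), we may therefore assume that $\mathbb S(F)\subset L$. Then $\Lambda\subset L$. Applying i) to the sections of $M$ on $G+\mathbb Rf$, $f\in F$, gives $T\cdot F\subset\Lambda$.

Write $G=B\oplus T$ orthogonally and $\Lambda=T\cdot F\oplus\Lambda'$, with $\Lambda'\subset B\cdot F$. Each $Y\in L_1$ has a unique lift $Y+\phi(Y)\in L$ with $\phi(Y)\in B\cdot F$ orthogonal to $\Lambda'$. It remains to prove that $\phi=0$.

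Otherwise $\phi$ is nonzero on some cell, with range $R$. Let $L'$ be the section of $L$ on $B+R+F$. Then $L'_F$ is the kernel of $\phi$ on the cell. It is either zero or a line in a two-dimensional cell. In both cases it has a zero $u\in R$ with $u^TYu\ne0$ for some $Y$ in the cell. The matrix $x=Y+\phi(Y)$ satisfies $x|_F=0$ and $xu\perp F$, which contradicts Lemma 3.2.

Thus $L$ has the form (2) with respect to $B\oplus T\oplus F$, with core $L_1$. In Theorem 3.1, type (a) is family 1. Types (c), (b) and (d) are the complements of members of families 1, 2 and 3, respectively. □

We turn to the converse.

**Lemma 3.6.** *Every central path of a subspace (2) is congruent to $\operatorname{Diag}(x(\nu))$, where $x(\nu)$ is the central path of an LP with $\bar\chi_A^*\le n$ and the same curvature.*

*Proof.* By duality we may assume that $L_0$ itself belongs to one of the three families. A lower triangular congruence makes $X(1)=I$. It preserves the form (2) and replaces $L_0$ by a congruent copy. The path is then $\operatorname{diag}(I,X_0(\nu),\nu I)$, with $X_0$ a central path of the core. It therefore suffices to treat an arbitrary central path $X$ of $L_0$.

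In family 1, diagonalize $X(1)$ and the generator simultaneously. The path is that of an LP whose null space is a line or zero.

In family 2, a block-diagonal congruence and a singular value decomposition reduce $X(1)$ to a direct sum of scalars $1$ and blocks $\left(\begin{smallmatrix}1&\sigma\\\sigma&1\end{smallmatrix}\right)$. Let $(x_1,x_2)(\nu)$ be the LP central path with null space $\mathbb R(1,1)$ through $(1+\sigma,1-\sigma)$. Along it, $x_1-x_2$ and $s_1+s_2$ are constant. The direct sum of the scalars $\nu$ and the blocks

$$
\frac12\begin{pmatrix}x_1+x_2&x_1-x_2\\x_1-x_2&x_1+x_2\end{pmatrix}
$$

is thus a central path of $L_0$. By uniqueness it is $X$. A constant rotation diagonalizes it.

In family 3, a congruence commuting with $J$ makes the part of $X(1)$ that commutes with $J$ equal to $I$. The Takagi decomposition of the remaining part reduces $X(1)$ to a direct sum of blocks $\operatorname{diag}(1+\sigma,1-\sigma)$, one on each complex coordinate. The path is the direct sum of the blocks $\operatorname{diag}(x_1,x_2)$, with $x_1,x_2$ as before.

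In every case, the null space of the LP is spanned by vectors with disjoint supports. A positive scaling makes their entries $0$ or $\pm1$. The null space is then defined by a totally unimodular matrix, so $\bar\chi_A^*\le n$. The same holds for its orthogonal complement. □

For $0<\beta<1$, let $\mathcal N^-(\beta)$ be the wide neighborhood. It consists of the strictly feasible pairs with $\lambda_{\min}(XS)\ge(1-\beta)\mu$, where $\mu=X\bullet S/n$. It contains the neighborhood of opening $\beta$ used by the MTY-PC algorithm. Theorem 3.5 and Lemma 3.6 now yield the main theorem.

**Theorem 3.7.** *For a constraint map $\mathcal A$ on $\mathbb S^n$, $n\geq2$, the following are equivalent.*

(I) *$I_{PD}(0,\infty)$ is bounded over all strictly feasible data $(b,C)$.*

(II) *Every central path is congruent to $\operatorname{Diag}(x(\nu))$ for an LP central path $x(\nu)$.*

(III) *$\ker\mathcal A$ is congruent to a subspace of the form (2).*

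*If they hold, then $I_{PD}(0,\infty)=\mathcal O(n^{3.5}\log n)$ for all data, with an absolute constant.*

*If they fail, there are constants $c(\mathcal A)>0$ and $c(\mathcal A,\beta)>0$ with the following property. For all $0<\nu_f<\nu_i$, there are strictly feasible data such that*

$$
I_{PD}(\nu_f,\nu_i)\ge c(\mathcal A)\log(\nu_i/\nu_f),
$$

*and such that every polygonal curve in $\mathcal N^-(\beta)$ from $\mu=\nu_i$ to $\mu=\nu_f$ has at least $c(\mathcal A,\beta)\log(\nu_i/\nu_f)$ segments.*

*Proof.* By Lemma 3.6 and (1), condition (III) implies (I), (II) and the stated upper bound.

Assume (II). A path is congruent to a diagonal one exactly when the matrices $X(1)^{-1}X(\nu)$ commute. This property passes to limits and to diagonal blocks, so it holds for every path occurring in $L$. A diagonal central path is an LP central path, with null space spanned by the differences $x(\nu)-x(1)$. Its curvature integral is finite by (1), so it is regular by Lemma 2.2. Thus $L$ is tame, and (III) follows from Theorem 3.5.

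Assume that (III) fails. By Theorem 3.5, an irregular path occurs in $L$. Rescale its parameter so that $[\nu_f,\nu_i]$ lies far out at the end given by Lemma 2.2, and approximate it by a path of $L$. We obtain data and a vector $u$ such that, on this interval,

$$
\kappa^2\ge\gamma(1-\gamma)/4,\qquad \tfrac12\nu^\gamma\le u^TX(\nu)u\le2\nu^\gamma .
$$

The exponent $\gamma\in(0,1)$ depends only on $\mathcal A$. This proves the bound on $I_{PD}$, so (I) fails.

A pair $(\hat X,\hat S)\in\mathcal N^-(\beta)$ satisfies $\hat X\bullet S(\mu)+X(\mu)\bullet\hat S=2n\mu$. Hence $\hat X\preceq2nX(\mu)$ and $\hat S\preceq2nS(\mu)$. Together with $\hat X\succeq(1-\beta)\mu\hat S^{-1}$, this places $u^T\hat Xu$ within a factor $\theta=4n/(1-\beta)$ of $\mu^\gamma$, whenever $\mu\in[\nu_f,\nu_i]$.

On a segment, both $\mu$ and $u^T\hat Xu$ are affine. Suppose that $\mu$ covers $[\nu_1,\rho\nu_1]\subset[\nu_f,\nu_i]$ on one segment. Interpolating at $\mu=\sqrt\rho\,\nu_1$ gives

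$$
\theta^{-2}\le\rho^{-\gamma/2}+\rho^{-(1-\gamma)/2}.
$$

This bounds $\rho$ in terms of $\mathcal A$ and $\beta$, and the bound on the number of segments follows. □

**Remark 3.1.** The estimates in the last part of the proof persist under small perturbations of $(b,C)$. The failure of the strong bound is therefore not confined to a null set of degenerate data.

We close the section with the elementary lemma used above. Its second part is classical.

**Lemma 3.8.** *Let $M$ be a linear space of symmetric matrices.*

i) *Let $y\in M$ have maximal rank and range $U$. Write blocks with respect to $U\oplus U^\perp$, and let $y^{-1}$ be the inverse on $U$. Then every $x\in M$ satisfies*

$$
x_{22}=0,\qquad x_{21}y^{-1}x_{12}=0,\qquad x_{21}y^{-1}x_{11}y^{-1}x_{12}=0 .
$$

ii) *If all ranks in $M$ are at most two, then $M\subset v\cdot\mathbb R^n$ for some $v$, or $M\subset\mathbb S(U)$ with $\dim U=2$.*

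*Proof.* i) The Schur complement $x_{22}-x_{21}(ty+x_{11})^{-1}x_{12}$ vanishes for large $t$. Expand it in $1/t$.

ii) If all ranks are at most one, then $\dim M\le1$. Otherwise take $y$ of rank two. If $x_{12}=0$ for all $x\in M$, we are done.

By i), the columns of each $x_{12}$ lie on one of the at most two null lines of $y^{-1}$. By linearity, it is the same line $\mathbb Rv$ for all $x$. The vector $y^{-1}v$ spans $U\cap v^\perp$. By the third identity, it is a zero of every $x$ with $x_{12}\ne0$, and hence of all of $M$. Thus $M$ vanishes on $v^\perp$. □

## 4 Universality of Central Paths in SDP

In this section we show how little can be gained by fixing $\mathcal A$ outside the list (2). Let $\mathcal D_N$ be the space of diagonal $N\times N$ matrices. Its complement $\mathcal D_N^\perp$ is the kernel of the constraints of the max-cut relaxation

$$
\min\{C\bullet X : X_{jj}=1\ (j=1,\dots,N),\ X\succeq0\}, \tag{9}
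$$

which is among the test problems of [8]. Any other positive right-hand side is reduced to (9) by a diagonal congruence. The edge weights $C_{jk}$ may have either sign.

**Theorem 4.1** (Max-cut). *If $N\ge2n+8\sum_i\operatorname{rank}A_i$, then $\ker\mathcal A$ is a minor of $\mathcal D_N^\perp$. Consequently, every central path of (P) and (D) occurs in $\mathcal D_N^\perp$. In particular, on any compact subinterval of $(0,\infty)$, its curvature $\kappa$ is a uniform limit of curvatures of problems (9).*

*Proof.* By duality and Lemma 2.1, it suffices to show that the span of the $A_i$ is a minor of $\mathcal D_N$. If $v_1,\dots,v_N$ span $\mathbb R^d$, then the span of the $v_jv_j^T$ is a compression of a congruent image of $\mathcal D_N$. We choose these vectors so that the section on $\mathbb R^n\subset\mathbb R^d$ is the span of the $A_i$. Faces of the feasible region of (9) were described through such vector configurations in [9].

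Let $A=A_i$ have rank $r$. Inserting zero vectors where necessary, write

$$
A=\sum_{l=1}^q(-1)^lt_lt_l^T,\qquad q\le2r .
$$

Introduce new coordinate vectors $g_0,\dots,g_q$, used only for this $i$. Take the $3q+2\le8r$ vectors

$$
g_0,\qquad g_q,\qquad g_{l-1}-g_l,\qquad g_{l-1}+g_l\pm t_l\qquad(l=1,\dots,q).
$$

Give the last two kinds the coefficients $\eta_l$ and $\alpha_l^\pm$, and put $\alpha_l=\alpha_l^++\alpha_l^-$. We ask when the resulting combination of the matrices $vv^T$ lies in $\mathbb S(\mathbb R^n)$.

The entries $(g_{l-1},g_l)$ vanish exactly when $\eta_l=\alpha_l$. The diagonal entries at $g_1,\dots,g_{q-1}$ then vanish exactly when $\alpha_{l+1}=-\alpha_l$. Those at $g_0$ and $g_q$ are cancelled by the first two vectors. The entries between the new coordinates and $\mathbb R^n$ are cancelled by taking $\alpha_l^+=\alpha_l^-$. What remains is $\sum\alpha_lt_lt_l^T$, an arbitrary multiple of $A$. So this group of vectors contributes exactly $\mathbb RA$ to the section.

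Finally, for each coordinate vector $e_j$ of $\mathbb R^n$, add the vectors $f_j$ and $e_j+f_j$, where $f_j$ is a new coordinate vector. They contribute nothing to the section, and they make the family span $\mathbb R^d$. Zero vectors bring the total to $N$. □

The same phenomenon holds for generic constraints.

**Theorem 4.2** (Generic constraints). *Let $\min\{m,\ n(n+1)/2-m\}\ge18N^4$. For Lebesgue-almost every $\mathcal A$, the space $\mathcal D_N^\perp$ is a minor of $\ker\mathcal A$. Hence all the paths covered by Theorem 4.1 for this $N$ occur in $\ker\mathcal A$.*

*Proof.* Let $M=L^\perp$ be a uniformly random $m$-dimensional subspace, and put $n_0=3N^2$. The hypothesis gives $n\ge2n_0+2$.

Consider the $k=n-n_0$ integers $n_0+1,\dots,n$, with total $\Sigma$. The sums of $j$ of them fill an interval of integers of length $j(k-j)$. For $1\le j\le k-2$, there is no gap before the next such interval, because $j(k-1-j)\ge n_0$. So every integer from $n_0+1$ to $\Sigma-n_0-1$ is a subset sum. By hypothesis, $m-N$ lies in this range. Let $\mathcal J$ be a subset with this sum.

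For $j=n,n-1,\dots,n_0+1$, remove the last coordinate, by a section if $j\in\mathcal J$ and by a compression otherwise. Almost surely, a section lowers the dimension by $j$ and a compression leaves it unchanged. Each step preserves the uniform distribution, by orthogonal invariance. We arrive at a uniformly random $N$-dimensional $M'\subset\mathbb S^{n_0}$.

The matrices of corank at least $N$ have codimension $N(N+1)/2\ge N$. Almost surely, therefore, every nonzero member of $M'$ has rank greater than $n_0-N\ge2N^2$.

We choose $v_1,\dots,v_N$ successively. At step $l$, take $0\ne A\in M'$ with $v_j^TAv_j=0$ for all $j<l$. The subspace $\{v:v^TM'v_j=0,\ j<l\}$ has codimension less than $N^2$, so $A$ does not vanish on it. Take $v_l$ in this subspace with $v_l^TAv_l\ne0$.

With $V=(v_1,\dots,v_N)$, the space $V^TM'V$ consists of diagonal matrices and contains a triangular basis of $\mathcal D_N$. Thus $\mathcal D_N$ is a minor of $M$. □

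For a fixed LP matrix, the analysis of [16] controls the curved parts of the path by $\mathcal O(n^2)$ crossover events. For the max-cut constraints, the number of curved parts can be exponential.

**Corollary 4.3.** *For every $\epsilon>0$ and all large $N$, there are real edge weights for which the curvature of (9) alternates $2^{\Omega(N)}$ times between values below $\epsilon$ and values above $1/3$.*

*Proof.* Allamigeon, Benchimol, Gaubert and Joswig [2] construct LPs with $\mathcal O(r)$ variables and nonzero coefficients, depending on a parameter $t$. As $t\to\infty$, the curve $\lambda\mapsto\log_tx(t^\lambda)$ converges to a piecewise linear curve with $2^{\Omega(r)}$ pieces, whose slopes are $0$–$1$ vectors.

Put $p_i=d\log x_i/d\log\nu$. On a piece with slope $\sigma$, the mean of $p$ tends to $\sigma$. By (3), $\|p\|^2=\sum p_i$, so

$$
\|p-\sigma\|^2=\sum_i(1-2\sigma_i)(p_i-\sigma_i).
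$$

The mean of the right-hand side tends to zero. For large $t$, each piece therefore contains a point where $p$ is close to $\sigma$ and $\kappa<\epsilon/2$. Between two consecutive such points, some $p_i$ equals $1/2$, and there $\kappa\ge1/2$.

Embed the LP diagonally. The sum of the ranks of the $A_i$ is the number of nonzero coefficients, so Theorem 4.1 applies with $N=\mathcal O(r)$. □

Even unweighted graphs attain the general bound $\kappa\le\sqrt{N/2}$ of (3), up to a constant factor.

**Proposition 4.4.** *Let $N=2k\ge4$. Let $C$ be the adjacency matrix of a clique on $k$ vertices, completely joined to an independent set of $k$ vertices. For all sufficiently small $\nu$, problem (9) has*

$$
I_{PD}(\nu,1)\ge\tfrac14\sqrt N\log(1/\nu).
$$

*Proof.* By symmetry, the diagonal of $S$ equals $1+s$ on the clique and $t$ on the independent set. In a fixed basis, $S$ is the direct sum of $sI_{k-1}$, $tI_{k-1}$ and $\left(\begin{smallmatrix}k+s&k\\k&t\end{smallmatrix}\right)$. With $D=(k+s)t-k^2$, the primal constraints read

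$$
\frac{k-1}{s}+\frac tD=\frac k\nu=\frac{k-1}{t}+\frac{k+s}{D}.
$$

The dual problem minimizes $s+t$, and its unique solution is $(0,k)$. Hence $(s,t)\to(0,k)$ and $D\sim\nu$. Since $k+s-t=(2ks+s^2-D)/(k+s)$, subtracting the two outer expressions gives $s^2\sim(k-1)\nu/2$.

By the Puiseux expansions, $\nu\dot s/s\to1/2$ and $\nu\dot t/t\to0$. So $P(I-P)$ has $k-1$ eigenvalues tending to $1/4$ and $k-1$ tending to $0$. Its trace is zero, so the sum of the other two tends to $-(k-1)/4$. Therefore

$$
\liminf_{\nu\to0}\kappa^4\ge\frac{k-1}{16}+\frac{(k-1)^2}{32}=\frac{k^2-1}{32}>\left(\frac{\sqrt N}{4}\right)^4 . \qquad\square
$$

## 5 Conclusions

For SDP over one matrix block, the curvature integral is bounded independently of $b$ and $C$ exactly when every central path is congruent to an LP central path. The constraint maps with this property are those in (2). For every other map, the worst-case curvature integral and the worst-case number of straight steps grow linearly in $\log(\nu_i/\nu_f)$. For max-cut, and for generic constraints of large dimension and codimension, varying the data alone approximates the central paths of all polynomially smaller SDPs.

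The universality results concern compact pieces of the path, and we have given no bound on the size of the data they require. We have also not treated block-diagonal SDP or other symmetric cones. Whether conditions (I) and (II) of Theorem 3.7 remain equivalent there is left open.
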